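\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[A short proof of a spectral norm estimate]{A short proof of the spectral norm estimate for products of deterministic and subexponential random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $A$ be an $N\times n$ matrix of independent centered random variables with subexponential norms at most $K$, and let $B$ be a fixed $m\times N$ matrix with $\|B\|\le 1$. A theorem of Dai, Su and Wang bounds the $L_p$ norm of $\|BA\|$ by $CK(\sqrt m+\sqrt n)p$ for all $p\ge1$ and all $N$. We give a short self-contained proof, with $C=128$. It is a version of the barrier method in which the barrier is deterministic and the potential is capped at a constant. No nets, chaining, comparison theorems or decompositions of $A$ and $B$ are needed.
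\end{abstract}

\maketitle

\section{Introduction}

How large is the top eigenvalue of a sample covariance matrix? In high-dimensional statistics and convex geometry one needs an answer for fixed dimensions, without superfluous logarithmic factors. This amounts to estimating the spectral norm $\|W\|=\max_{\|x\|_2=1}\|Wx\|_2$ of a matrix $W$ with independent columns. This note gives an elementary proof of one such estimate. We begin with its background.

\subsection{Matrices with independent entries}

Let $A=(a_{ij})$ be an $N\times n$ matrix with independent centered entries. If the entries are uniformly subgaussian, a union bound over a net of the sphere shows that $\|A\|$ is at most of order $\sqrt N+\sqrt n$ with high probability; see \cite{HDP}. By a theorem of Lata{\l}a \cite{Latala}, bounded fourth moments already give this order for $\E\|A\|$.

Between these two assumptions lie the subexponential variables, those for which
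\[
\|\xi\|_{\psi_1}=\inf\{K>0:\ \E e^{|\xi|/K}\le 2\}
\]
is finite. Here the plain union bound is no longer enough. A deviation of size $\sqrt n$ in one direction may have probability $e^{-c\sqrt n}$, while a net has exponentially many points.

\subsection{Matrices with independent columns}

Multiplying $A$ by a fixed $m\times N$ matrix $B$ with $\|B\|\le1$ keeps the columns independent but creates dependence within each of them. Vershynin \cite{Vershynin} proved that
\begin{equation}\label{eq:V}
\E\|BA\|\le C(\varepsilon)(\sqrt m+\sqrt n)\qquad\text{if }\ \max_{i,j}\E|a_{ij}|^{4+\varepsilon}\le1,
\end{equation}
and remarked that he knew no simple proof under a finite moment assumption. For subexponential entries, Dai, Su and Wang \cite[Theorem 1.1]{DSW} obtained the following bound on all moments, with an unspecified universal constant.

\begin{theorem}\label{thm:main}
Suppose that the entries $a_{ij}$ of the $N\times n$ matrix $A$ are independent, centered and subexponential, and put $K=\max_{i,j}\|a_{ij}\|_{\psi_1}$. If $B$ is a deterministic $m\times N$ matrix with $\|B\|\le 1$, then $W=BA$ satisfies
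\[
(\E\|W\|^p)^{1/p}\le 128\,K(\sqrt m+\sqrt n)\,p\qquad\text{for every }p\ge1.
\]
\end{theorem}

The argument of \cite{DSW} separates the large columns of $B$ from the small ones. It combines two of the main intermediate estimates of \cite{Vershynin} with truncation, a comparison with products of Gaussian variables, and a net.

Another route goes through the Chevet type inequality of Adamczak, Lata{\l}a, Litvak, Pajor and Tomczak-Jaegermann \cite[Theorem 3.1 and Corollary 3.2]{Chevet}. After a comparison with symmetric exponential entries, it even gives the bound $CK(\sqrt m+\sqrt n+p)$, a refinement that we do not prove here. That deduction is brief, but it rests on Talagrand's two-sided chaining estimate for exponential processes and on his concentration inequality for the exponential measure.

The proof below quotes no theorem on random matrices or concentration of measure. Its tools are the multinomial formula, Minkowski's inequality and the formula for the inverse of a rank-one perturbation. The same argument shows that \eqref{eq:V} holds with $\varepsilon=0$; see Remark~\ref{rem:four}.

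We use the barrier method of Batson, Spielman and Srivastava \cite{BSS}. One builds $WW^\top$ by adding one rank-one term at a time, and follows the potential $\tr(u_kI-S_k)^{-1}$, where $S_k$ is the $k$th partial sum and the barrier $u_k$ lies above its spectrum. Srivastava and Vershynin \cite{SV} brought this method to random matrices, and their work is the closest to ours. They bound the expected norm for isotropic columns under a tail condition on all projections. Their argument was refined by Chafa\"i and Tikhomirov \cite{CT}, whose asymptotic results cover i.i.d.\ entries with four moments, and by Webb and Lynch-Davies \cite{WL}, who obtain tail bounds for isotropic subgaussian vectors. In these three papers the barrier moves by a random amount, chosen to keep the potential under control for every outcome. Much of the work lies in estimating these shifts.

Here is the outline of our proof. We fix the barrier in advance, moving it by a constant at each step as in \cite{BSS}, and we allow the spectrum to cross it. We cap the potential at $1/4$, and assign it this value when the barrier is crossed. Let $R$ be the resolvent just after a shift. The shift lowers the potential by a multiple of $\tr R^2$. A new column $X$ is dangerous only if $X^\top RX$ exceeds $\tr R$ by a constant. Thanks to the cap, the cost of this event is at most a multiple of $(X^\top RX-\tr R)_+^2$, which after rescaling is also of size $\tr R^2$. So the shift pays for it, and the $p$th power of the capped potential is a supermartingale. Markov's inequality then finishes the proof.

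Barrier potentials that do not increase in expectation were used for sparsification by Lee and Sun \cite{LS}. What we add to these methods is the cap and the resulting pointwise inequality \eqref{eq:pointwise}, which remove the random shifts and treat every $p$ in the same way.

Section 2 proves two standard moment estimates and recalls the rank-one formula. Section 3 contains the barrier argument and the proof of Theorem~\ref{thm:main}.

\section{Preliminaries}

\subsection{Notations}

All vectors and matrices are real. We write $\|x\|_2$ for the Euclidean norm, $\|M\|_{\HS}=(\sum_{i,j}M_{ij}^2)^{1/2}$ for the Hilbert--Schmidt norm, $\|\xi\|_{L_p}=(\E|\xi|^p)^{1/p}$, and $s_+=\max(s,0)$. For a symmetric matrix $M$, the notation $M\succ0$ (resp.\ $M\succeq0$) means that $M$ is positive definite (resp.\ semidefinite). If $M\succeq0$, then $\|M\|_{\HS}\le\tr M$.

\subsection{Subexponential random variables}

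The two lemmas of this subsection are known. The second is a weak form of the Hanson--Wright inequality for subexponential variables (see \cite{GSS}), and its proof uses the usual decoupling by partitions (see \cite[Section 6.1]{HDP}).

\begin{lemma}\label{lem:linear}
Let $\alpha\in\{1,2\}$, and let $\eta_1,\dots,\eta_N$ be independent centered variables with $\E|\eta_i|^k\le(k!)^\alpha$ for all integers $k\ge2$. For every even integer $q\ge2$ and every $c\in\R^N$,
\[
\Big\|\sum_i c_i\eta_i\Big\|_{L_q}\le 3q^\alpha\|c\|_2 .
\]
\end{lemma}

\begin{proof}
By homogeneity, take $\|c\|_2=1/2$. In the multinomial expansion, the terms with some exponent $k_i=1$ have mean zero. Since $\prod_i k_i!\le q!$ when $\sum_ik_i=q$,
\[
\E\Big(\sum_i c_i\eta_i\Big)^q
\le q!\sum_{\substack{k_1+\dots+k_N=q\\ \text{all }k_i\ne1}}\ \prod_i|c_i|^{k_i}(k_i!)^{\alpha-1}
\le (q!)^\alpha\prod_i\Big(1+\sum_{k\ge2}|c_i|^k\Big).
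\]
The last product is at most $\prod_i(1+2c_i^2)\le e^{1/2}\le(3/2)^q$, and $q!\le q^q$.
\end{proof}

\begin{lemma}\label{lem:quadratic}
Let $\xi\in\R^N$ have independent centered coordinates with $\E|\xi_i|^k\le k!$ for all integers $k\ge2$. For every even integer $q\ge2$ and every $N\times N$ matrix $G$,
\[
\|\xi^\top G\xi-\E\,\xi^\top G\xi\|_{L_q}\le 60q^2\|G\|_{\HS}.
\]
\end{lemma}

\begin{proof}
We have $\E|\xi_i^2-\E\xi_i^2|^k\le2^k(2k)!\le8^k(k!)^2$. By Lemma~\ref{lem:linear} with $\alpha=2$, the diagonal part $\sum_iG_{ii}(\xi_i^2-\E\xi_i^2)$ has $L_q$ norm at most $24q^2\|G\|_{\HS}$.

The remaining part $\sum_{i\ne j}G_{ij}\xi_i\xi_j$ is four times the average, over all subsets $J\subset\{1,\dots,N\}$, of
\[
T_J=\sum_{i\in J}\xi_iZ_i,\qquad\text{where } Z_i=\sum_{j\notin J}G_{ij}\xi_j .
\]
Fix $J$ and apply Lemma~\ref{lem:linear} with $\alpha=1$ conditionally on $(\xi_j)_{j\notin J}$. Then use Minkowski's inequality in $L_{q/2}$, and Lemma~\ref{lem:linear} for each $Z_i$:
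\[
\|T_J\|_{L_q}\le3q\Big\|\sum_{i\in J}Z_i^2\Big\|_{L_{q/2}}^{1/2}
\le3q\Big(\sum_{i\in J}\|Z_i\|_{L_q}^2\Big)^{1/2}\le9q^2\|G\|_{\HS}.
\]
The lemma follows, since $24+4\cdot9=60$.
\end{proof}

\subsection{Rank-one updates}

Let $R\succ0$ and $x^\top Rx<1$. Direct multiplication verifies the Sherman--Morrison formula
\begin{equation}\label{eq:SM}
(R^{-1}-xx^\top)^{-1}=R+\frac{Rxx^\top R}{1-x^\top Rx}.
\end{equation}
The right-hand side is positive definite, so $R^{-1}-xx^\top\succ0$.

\section{Proof of the main result}

\subsection{Tail bounds for matrices with independent columns}

Fix $p\ge1$. We consider random vectors $X\in\R^m$ such that
\begin{equation}\label{eq:Q}
\big\|(X^\top MX-\tr M)_+\big\|_{L_{2p}}\le\|M\|_{\HS}
\quad\text{for every deterministic }M\succeq0 .
\end{equation}
Lemma~\ref{lem:quadratic} will give this condition for the rescaled columns of $BA$.

\begin{theorem}\label{thm:columns}
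Let $V$ be an $m\times n$ matrix with independent columns $X_1,\dots,X_n$, each satisfying \eqref{eq:Q}. Then
\begin{equation}\label{eq:tail}
\Prob\{\|V\|^2\ge 8n+t^2\}\le(4m/t^2)^p\qquad\text{for all }t>0,
\end{equation}
and $(\E\|V\|^p)^{1/p}\le4\sqrt m+\sqrt{8n}$.
\end{theorem}

The proof rests on one lemma. For a symmetric $m\times m$ matrix $H$, define the capped potential
\[
\Phi(H)=\begin{cases}\min\{\tr H^{-1},\,1/4\}&\text{if }H\succ0,\\ 1/4&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:step}
If $X$ satisfies \eqref{eq:Q}, then for every deterministic symmetric $H$,
\[
\big\|\Phi(H+8I-XX^\top)\big\|_{L_p}\le\Phi(H).
\]
\end{lemma}

\begin{proof}
There is nothing to prove if $\Phi(H)=1/4$. Otherwise $H\succ0$ and $\Phi(H)=\tr H^{-1}<1/4$. Put $R=(H+8I)^{-1}$. Summing the inequality $\frac1{h+8}+\frac8{(h+8)^2}\le\frac1h$ over the eigenvalues $h$ of $H$ gives
\begin{equation}\label{eq:gain}
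\tr R+8\tr R^2\le\Phi(H)<1/4 .
\end{equation}
We claim that for every $x\in\R^m$,
\begin{equation}\label{eq:pointwise}
\Phi(R^{-1}-xx^\top)\le\tr R+2x^\top R^2x+4(x^\top Rx-\tr R)_+^2 .
\end{equation}
If $x^\top Rx\le1/2$, take the trace in \eqref{eq:SM}: the first two terms on the right already suffice. If $x^\top Rx>1/2$, then $x^\top Rx-\tr R>1/4$ by \eqref{eq:gain}, so the last term exceeds the cap $1/4$. This proves the claim.

Condition \eqref{eq:Q}, applied to $M=R^2$ and to $M=R$, yields
\begin{align*}
\|X^\top R^2X\|_{L_p}&\le\tr R^2+\|R^2\|_{\HS}\le2\tr R^2,\\
\big\|(X^\top RX-\tr R)_+^2\big\|_{L_p}&\le\|R\|_{\HS}^2=\tr R^2 .
\end{align*}
By Minkowski's inequality, the right-hand side of \eqref{eq:pointwise} at $x=X$ has $L_p$ norm at most $\tr R+8\tr R^2$. Now use \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:columns}]
For $0\le k\le n$, set
\[
H_k=(t^2+8k)I-\sum_{j\le k}X_jX_j^\top .
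\]
Then $H_k=H_{k-1}+8I-X_kX_k^\top$, and $X_k$ is independent of $H_{k-1}$. Applying Lemma~\ref{lem:step} conditionally on $H_{k-1}$ gives $\E\Phi(H_k)^p\le\E\Phi(H_{k-1})^p$. If $\|V\|^2\ge8n+t^2$, then $H_n=(t^2+8n)I-VV^\top$ is not positive definite, so $\Phi(H_n)=1/4$. Therefore
\[
4^{-p}\,\Prob\{\|V\|^2\ge8n+t^2\}\le\E\Phi(H_n)^p\le\Phi(H_0)^p\le(m/t^2)^p,
\]
which is \eqref{eq:tail}.

For the moment bound, let $Y=(\|V\|-\sqrt{8n})_+/(2\sqrt m)$. Taking $t=2\sqrt m\,s^{1/p}$ in \eqref{eq:tail} gives $\Prob\{Y^p>s\}\le s^{-2}$ for $s>0$. Thus $\E Y^p\le1+\int_1^\infty s^{-2}\,ds=2$. It follows that $\|Y\|_{L_p}\le2$, and $\|V\|\le\sqrt{8n}+2\sqrt m\,Y$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The case $K=0$ is trivial, so by scaling take $K=1$. Then $1+\E|a_{ij}|^k/k!\le\E e^{|a_{ij}|}\le2$ for $k\ge1$, and Lemma~\ref{lem:quadratic} applies to each column $A_j$ of $A$. Let $q=2\lceil p\rceil$, so that $2p\le q\le4p$. We check \eqref{eq:Q} for the independent vectors $X_j=BA_j/(8q)$.

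Given $M\succeq0$, put $G=B^\top MB\succeq0$. Since $\|B\|\le1$,
\begin{equation}\label{eq:G}
\tr G=\tr(MBB^\top)\le\tr M,\qquad\|G\|_{\HS}\le\|M\|_{\HS}.
\end{equation}
We have $X_j^\top MX_j=A_j^\top GA_j/(64q^2)$. As $\E a_{ij}^2\le2$, its mean is at most $2\tr G/(64q^2)\le\tr M$. Hence, by Lemma~\ref{lem:quadratic},
\[
\big\|(X_j^\top MX_j-\tr M)_+\big\|_{L_{2p}}
\le\frac{\|A_j^\top GA_j-\E A_j^\top GA_j\|_{L_q}}{64q^2}\le\|M\|_{\HS}.
\]
Theorem~\ref{thm:columns}, applied to $V=W/(8q)$, now gives
\[
(\E\|W\|^p)^{1/p}\le8q\,(4\sqrt m+\sqrt{8n})\le128\,(\sqrt m+\sqrt n)\,p .
\]
This proves the theorem. \qed

\begin{remark}\label{rem:four}
For $p=1$, a variance computation can replace Lemmas~\ref{lem:linear} and~\ref{lem:quadratic}. Assume only that the $a_{ij}$ are independent and centered with $\E a_{ij}^4\le1$, and that $\|B\|\le1$. With $G$ as above, $\E A_j^\top GA_j\le\tr G$ and
\[
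\Var(A_j^\top GA_j)=\sum_iG_{ii}^2\Var(a_{ij}^2)+2\sum_{i\ne l}G_{il}^2\,\E a_{ij}^2\,\E a_{lj}^2\le2\|G\|_{\HS}^2 .
\]
By \eqref{eq:G}, the vectors $2^{-1/4}BA_j$ satisfy \eqref{eq:Q} with $p=1$. Theorem~\ref{thm:columns} then gives
\[
\E\|BA\|\le5(\sqrt m+\sqrt n),
\]
which is \eqref{eq:V} with $\varepsilon=0$.
\end{remark}

\end{document}
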